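# Counting Backdoor Paths: The Sample Complexity of Causal Mediation Analysis in Sparse Covariate Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analysis with many covariates usually begins with a search for a small sufficient adjustment set. This paper shows that the size of such a set does not determine how hard the problem is. We consider fully observed causal graphs with $P$ covariates taking $q$ values each, a binary exposure and mediator satisfying positivity, and a bounded outcome. The exposure, mediator and outcome may have any number of parents and arbitrary regression functions. Let $t$ be the largest number of open backdoor paths between two of them that are disjoint on each side.

Suppose that each covariate has a bounded number of parents. For every such graph, every $\gamma<1$ and every sufficiently small fixed error, the sample size needed for the natural direct and indirect effects lies between constant multiples of $q^{\gamma t}$ and $q^{2t}+P$. Hence polynomially many observations suffice if and only if $t=O(\log P)$. The upper bound, with $P\log P$ in place of $P$, is attained without knowing the graph, and $2t$ improves to $t$ under a randomized exposure. One can have $t=1$ while every set of fewer than $P/3$ covariates leaves a constant bias. For a randomized exposure, a known graph and large enough $q$, we also find the criterion when a bounded number of covariates have many parents. The estimators are not computationally efficient.

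## 1 Introduction

Adjustment for many covariates is limited by the curse of dimensionality. If the propensity score and the outcome regression are both unrestricted, a causal effect can be identified and still be impossible to estimate uniformly [Robins and Ritov, 1997]. The usual remedy is confounder selection, which reduces the covariates to a small sufficient set using causal knowledge [VanderWeele and Shpitser, 2011] or data [Shortreed and Ertefaie, 2017].

Mediation analysis has three relationships to deconfound. Kim and Kim [2026] proposed a criterion that asks for one direct cause on each open backdoor path among the exposure, mediator and outcome. Their estimator targets all direct causes of the mediator and outcome, and their theory treats this set as small.

Meeting every open backdoor path does not by itself justify adjustment, because conditioning can open other paths. A single covariate can meet all the open paths while every sufficient set is large (Example 3.3). This raises a basic question: which feature of the graph decides whether the effects can be estimated? We show that, in sparse covariate networks, it is the number of covariates needed to meet the open paths, even when adjusting for those covariates is invalid. There are four contributions.

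(*A measure of confounding*). Theorem 3.2 is a max-flow min-cut theorem. The largest effective number of strata that two sets of covariates can share is exactly $q$ raised to their path count.

(*Estimation without a small adjustment set*). Theorem 6.1 gives weighting estimators whose cost is governed by this effective number. They require an estimate of the covariate law and no model for the exposure, mediator or outcome.

(*A converse for every graph*). Theorem 6.2 shows that exponential dependence on the path count is unavoidable. Corollary 6.3 deduces a necessary and sufficient condition for polynomial sample complexity when the covariates have bounded in-degree.

(*Covariates with many parents*). For a randomized exposure, a known graph and a large enough alphabet, Theorem 6.4 gives the condition when boundedly many covariates violate the degree bound.

**Related work** For one covariate with $D$ categories, Zeng et al. [2024] proved a lower bound of order $N^{-1}+D^2/(N\log N)^2$ on the mean squared error for the average treatment effect. Tan and Syrgkanis [2026] report a matching estimator. Closest to our question, Choo et al. [2024] give sample bounds that are exponential in the size of an adjustment set, and search for smaller sets. Bhattacharyya et al. [2020] obtain polynomial bounds when every vertex, including the exposure, has few parents. Athey et al. [2018], Wang and Shah [2020] and Liu et al. [2023] leave one regression arbitrary and require the other to be a sparse generalized linear model. None of these results gives a polynomial bound for the graph in Example 3.3, or a converse for each graph.

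Several of our tools are borrowed. The path count and its cut formula come from Sullivant et al. [2010], who used them for ranks of Gaussian covariance matrices. The upper bound in Theorem 3.2 is a two-sided form of an argument of Evans [2012]; see also Finkelstein et al. [2021]. Its attainment uses linear network coding [Li et al., 2003, Jaggi et al., 2005]. Robins et al. [2008] and Candès et al. [2018] exploit a known covariate law in other ways. We use balancing weights for mediation [Chan et al., 2016], constructed by boosting [Trevisan et al., 2009, Hébert-Johnson et al., 2018]. The lower bounds use the random regressions of Robins and Ritov [1997], moment matching as in Zeng et al. [2024], and parity models like those of Shpitser and Pearl [2006].

## 2 Notation and estimands

Let $G$ be a directed acyclic graph on covariates $1,\dots,P$ and three *responses* $A,M,Y$. It contains $A\to M$, $A\to Y$ and $M\to Y$, and has no edge from a response to a covariate. Each $X_j$ takes values in $\mathbb Z_q$, where $q\ge2$. We have $A,M\in\{0,1\}$ and $Y\in[0,1]$. The sets of covariate parents of the responses are $S_A,S_M,S_Y$. The exposure is *randomized* if $S_A=\emptyset$.

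Fix a known $\kappa\in(0,1/4]$. The model $\mathcal P(G)$ consists of all laws that factorize according to $G$ and satisfy

$$\Pr(A=1\mid X),\ \Pr(M=1\mid A,X)\in[\kappa,1-\kappa].$$

Write $p$ for the law of $X$, and put

$$\nu_{am}(X)=\Pr(M=m\mid A=a,X),\qquad \mu_{am}(X)=\mathbb E[Y\mid A=a,M=m,X].$$

These are functions of $X_{S_M}$ and $X_{S_Y}$, respectively. In a structural model with independent errors, sequential ignorability holds given all of $X$ [Imai et al., 2010], so

$$\theta_{aa'}=\mathbb E\,Y(a,M(a'))=\sum_m\mathbb E[\nu_{a'm}(X)\mu_{am}(X)].\tag{1}$$

The natural direct and indirect effects are $\delta=\theta_{10}-\theta_{00}$ and $\zeta=\theta_{11}-\theta_{10}$.

Let $N^*(G,\varepsilon)$ be the smallest number of independent observations for which some estimator satisfies

$$\sup_{\mathcal P(G)}\mathbb E\big(|\hat\delta-\delta|+|\hat\zeta-\zeta|\big)\le\varepsilon.$$

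Throughout, $\varepsilon\in(0,1)$, TV is half the $\ell_1$ distance, and $\lesssim$ hides constants that depend only on $\kappa$.

## 3 Mediation specific path count

A *trek* between covariate sets $U$ and $V$ is a pair of directed paths with a common starting vertex, one ending in $U$ and the other in $V$. Paths of length zero are allowed. We call the two paths its $U$-side and its $V$-side.

**Definition 3.1 (Path Count).** Let $t(U,V)$ be the largest number of treks whose $U$-sides are pairwise vertex-disjoint and whose $V$-sides are pairwise vertex-disjoint. Put

$$t(G)=\max\{t(S_A,S_M),\ t(S_A,S_Y),\ t(S_M,S_Y)\},$$

$$\bar t(G)=\max\{t(S_A,S_M\cup S_Y),\ t(S_A\cup S_M,S_Y)\}.$$

Call $(C_U,C_V)$ a *cut* if every trek meets $C_U$ on its $U$-side or $C_V$ on its $V$-side. Menger's theorem gives

$$t(U,V)=\min\{|C_U|+|C_V|:(C_U,C_V)\text{ is a cut}\}.\tag{2}$$

The argument is recalled in Appendix A. Taking unions of cuts shows that $t(G)\le\bar t(G)\le2t(G)$. If $S_A$ or $S_M$ is empty, then $\bar t(G)=t(G)$.

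An open backdoor path through covariates corresponds to a trek whose sides share only their start. Every trek contains such a trek, starting at the last common vertex of its sides. Hence, if $b$ is the smallest number of covariates meeting all these paths for a pair of responses, their path count lies between $b$ and $2b$.

The statistical counterpart of the path count is the *effective number of strata*

$$\mathcal K_p(U,V)=\Big[\sum_v\Big\{\sum_u p(u)\,p(v\mid u)^2\Big\}^{1/2}\Big]^2,$$

where $u$ and $v$ range over the values of $X_U$ and $X_V$. It is at least one, and its logarithm is the order-two information of Sibson [1969].

**Theorem 3.2 (Max-Flow Min-Cut for Confounding).** *For all covariate sets $U,V$,*

$$\max_p\mathcal K_p(U,V)=q^{t(U,V)},$$

*where $p$ ranges over covariate laws that factorize according to $G$. Moreover, under one such law, a uniform vector on $\mathbb Z_q^{t(U,V)}$ is both a function of $X_U$ and a function of $X_V$.*

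The proof is in Appendix A. The next example separates the path count from the size of an adjustment set.

**Example 3.3.** For $\lambda\in[1/3,2/3]$, let $A$ be a fair coin, let $Y$ be binary, and set

$$\nu_{01}=\tfrac12,\qquad \nu_{11}=\lambda,\qquad \mu_{am}=\frac{am}{3\lambda}.\tag{3}$$

The eight cell probabilities of $(A,M,Y)$ are affine in $\lambda$, whereas $\delta=1/(6\lambda)$ and $\zeta=1/3-\delta$.

Take independent fair bits $L_1,R_1,\dots,L_\ell,R_\ell$, and let $T_j=T_{j-1}\oplus L_j\oplus R_j$ with $T_0=0$. There are $P=3\ell$ covariates, each with at most three parents. Let

$$S_A=\emptyset,\qquad S_M=\{L_1,\dots,L_\ell,T_\ell\},\qquad S_Y=\{R_1,\dots,R_\ell\}.$$

The direct cause $T_\ell$ lies on the mediator side of every trek, so $t(G)=1$. Both parent sets determine $Q=\bigoplus_jR_j$. Using (3) with $\lambda=(1+Q)/3$ gives $\delta=3/8$.

Any set $S$ of fewer than $\ell$ covariates omits both $L_j$ and $R_j$ for some $j$. Flipping these two bits preserves $X_S$ and flips $Q$, so $Q$ is fair and independent of $X_S$. Adjustment for $S$ therefore sees (3) with $\lambda=1/2$ and returns $1/3$.

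Thus every set of fewer than $P/3$ covariates has bias $1/24$, and stratifying on either parent set creates exponentially many cells. Nevertheless, Corollary 6.3 shows that for fixed $q$, order $P/\varepsilon^2$ observations suffice for every law on this graph.

## 4 Weighting for causal mediation analysis

### 4.1 Two balancing problems

A *balancing problem* consists of the following objects:

- covariate sets $U,V$ and a response vector $R$ with $R\perp X\mid X_U$;
- known functions $I(R)\in\{0,1\}$ and $Z(R,X)\in[0,B]$ such that $\mathbb E[I\mid X]>0$ and $w^*=\mathbb E[Z\mid X]/\mathbb E[I\mid X]\le B$.

The *imbalance* of a weight function $w$ with values in $[0,B]$ is

$$b(w)=\sum_v\big|\mathbb E[\{Z-Iw(X)\}\mathbf 1\{X_V=v\}]\big|.$$

It bounds $|\mathbb E[(Z-Iw)g(X_V)]|$ for every $|g|\le1$.

To estimate $\theta_{aa'}$, we first find a weight $\omega$ and then weights $w_0,w_1$, for the following problems.

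| Weight | $R$ | $U$ | $V$ | $Z$ | $I$ | $B$ |
|---|---|---|---|---|---|---|
| $\omega$ | $A$ | $S_A$ | $S_M\cup S_Y$ | $1$ | $\mathbf 1\{A=a'\}$ | $\kappa^{-1}$ |
| $w_m$ | $(A,M)$ | $S_A\cup S_M$ | $S_Y$ | $\mathbf 1\{A=a',M=m\}\,\omega(X)$ | $\mathbf 1\{A=a,M=m\}$ | $\kappa^{-3}$ |

Apply the imbalance bound for $w_m$ to $g=\mu_{am}$, and then the bound for $\omega$ to $g=\sum_m\nu_{a'm}\mu_{am}$. By (1),

$$\big|\mathbb E[\mathbf 1\{A=a\}w_M(X)Y]-\theta_{aa'}\big|\le b(w_0)+b(w_1)+b(\omega).\tag{4}$$

### 4.2 Estimating imbalance by resampling covariates

The imbalance involves exponentially many cells, most of which are empty in the sample. We therefore let each observation contribute to many cells. It keeps its response and its value of $X_U$, and its other covariates are redrawn from an estimate $\tilde p$ of the covariate law.

For a function $f(R,X)$, define

$$H_f(v)=\mathbb E[f(R,X)\mathbf 1\{X_V=v\}],\qquad
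\hat H_f(v)=\frac1n\sum_{i=1}^n\ \sum_{x:\,x_V=v}\tilde p(x\mid X_{iU})\,f(R_i,x).\tag{5}$$

If $\tilde p(u)=0$, take $\tilde p(\cdot\mid u)$ to be any law on $\{x:x_U=u\}$.

**Lemma 4.1.** *Fix $\tilde p$ and $f$ with $|f|\le B$. If $R\perp X\mid X_U$, then*

$$\mathbb E\sum_v|\hat H_f(v)-H_f(v)|\le B\Big\{\sqrt{\mathcal K_p(U,V)/n}+4\,\mathrm{TV}(p,\tilde p)\Big\}.$$

The proof is in Appendix B. The number of cells does not appear in this bound.

## 5 Computation of the weights

Split the observations into three parts of size $\lfloor N/3\rfloor$. The first gives $\omega$ and the second gives $w_0,w_1$. The estimate $\hat\theta_{aa'}$ is the average of $\mathbf 1\{A=a\}w_M(X)Y$ over the third. Each balancing problem is solved in one of two ways.

**Known direct causes.** Set

$$w(x)=\min\{B,\ \hat H_Z(x_V)/\hat H_I(x_V)\},$$

with $w=B$ where the denominator vanishes.

**Unknown direct causes.** Put $T=\lceil\varepsilon^{-2}\rceil$ and split the part into $2T$ equal batches. Start from $w^{(1)}=0$. For $k=1,\dots,T$:

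1. On a fresh batch, compute (5) with $f=Z-Iw^{(k)}$ for each of the $4^P$ pairs $(U',V')$. Each pair proposes the function $g(x)=\operatorname{sign}\hat H_f(x_{V'})$.
2. On another fresh batch, choose the proposal $g_k$ with the largest average of $(Z-Iw^{(k)})g(X)$.
3. Let $w^{(k+1)}$ be $w^{(k)}+Bg_k/\sqrt T$, truncated to $[0,B]$.

Return $T^{-1}\sum_{k=1}^Tw^{(k)}$. The procedure never has to identify the true pair, because Step 2 checks each proposal directly.

## 6 Theoretical properties

**Theorem 6.1 (Estimation without a Small Adjustment Set).** *Let the true law belong to $\mathcal P(G)$. Let $\tilde p$ be independent of the $N\ge3$ observations, and put $\rho=\mathbb E\,\mathrm{TV}(p,\tilde p)$ and*

$$K=\max\{\mathcal K_p(S_A,S_M\cup S_Y),\ \mathcal K_p(S_A\cup S_M,S_Y)\}\le q^{\bar t(G)}.$$

*(a) With known direct causes, $\mathbb E|\hat\theta_{aa'}-\theta_{aa'}|\lesssim\sqrt{K/N}+\rho$.*

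*(b) With unknown direct causes, $\mathbb E|\hat\theta_{aa'}-\theta_{aa'}|\lesssim\varepsilon+\rho$ whenever $N\ge24(K+P)/\varepsilon^4$.*

*Proof.* See Appendix B. □

The estimate $\tilde p$ may come from records that contain covariates only. If $p$ is known, the bound in (a) does not involve $P$, and so applies when $P\gg N$.

**Theorem 6.2 (Lower Bounds).** *Each statement holds for the worst-case mean absolute error in $\delta$, and for that in $\zeta$.*

*(a) For each $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $\gamma$, with the following property. Every graph $G$ has a covariate law $p$ such that any estimator, even one given $G$ and $p$, has error at least $c_\gamma$ whenever $N\le c_\gamma q^{\gamma t(G)}$.*

*(b) There is a covariate network of in-degree at most two, with a law $p$, such that any estimator given $p$ but not $(S_M,S_Y)$ has error at least $1/96$ whenever $N\le P/2-8$. This holds even if the exposure is randomized and $t(G)\le1$.*

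*Proof.* See Appendix C. □

**Corollary 6.3 (Sample Complexity in Sparse Covariate Networks).** *Suppose that every covariate has at most $d$ parents, and that the covariate law is unknown. For $\gamma\in(0,1)$ and $\varepsilon<c_\gamma$,*

$$c_\gamma q^{\gamma t(G)}\ \le\ N^*(G,\varepsilon)\ \lesssim\ \frac{q^{\bar t(G)}+Pq^{d+1}}{\varepsilon^2}.$$

*An estimator that knows $q,d,\kappa,\varepsilon$ but not the graph attains error $\varepsilon$ with a sample size of order*

$$\varepsilon^{-4}\big\{q^{\bar t(G)}+Pq^{d+1}+Pd\log(P+1)\big\}.$$

*Consequently, for fixed $q,d,\kappa$ and any sequence of such graphs, the natural effects can be estimated to every fixed accuracy from polynomially many observations in $P$ if and only if $t(G)=O(\log P)$. This holds whether or not the graph is known.*

*Proof.* See Appendix B. □

We next relax the degree bound, assuming a randomized exposure. Call a covariate a *hub* if it is an ancestor of $M$ or $Y$ and has more than $d$ parents. For vertices $i,j$, write $t(i,j)$ for the path count between their sets of covariate parents. Define

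$$\beta(G)=\max\ \min_{1\le i\le r}t(j_{i-1},j_i).$$

The maximum is over sequences $M=j_0,j_1,\dots,j_r=Y$ whose interior vertices are distinct hubs. Without hubs, $\beta(G)=t(G)$.

**Theorem 6.4 (Covariates with Many Parents).** *Suppose that the exposure is randomized and that the known graph $G$ has $h$ hubs.*

*(a) For an absolute constant $c$,*

$$N^*(G,\varepsilon)\lesssim\big(Pq^{\,d+1+h+(h+2)^2\beta(G)}/\varepsilon\big)^{c}.$$

*(b) If $q\ge2^{h+2}$ and $\varepsilon<1/96$, then $N^*(G,\varepsilon)\ge2^{\beta(G)/2}/(7\sqrt{h+1})$.*

*Thus, for fixed $\kappa,d,h$ and fixed $q\ge2^{h+2}$, the sample complexity is polynomial in $P$ at every fixed accuracy if and only if $\beta(G)=O(\log P)$.*

*Proof.* See Appendix D. □

**Remark 6.5.** In Example 3.3, replace $T_1,\dots,T_\ell$ by one vertex whose parents are all the $L_j$ and $R_j$. Then $t(G)$ remains one but $\beta(G)=\ell$. For $q\ge8$, the sample complexity goes from at most linear to exponential. The degree bound in Corollary 6.3 therefore cannot simply be removed.

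**Remark 6.6.** Under a randomized exposure, $\bar t=t$, so the exponents in Corollary 6.3 agree in the limit $\varepsilon\to0$. The same holds for the average treatment effect without a mediator, with $t=t(S_A,S_Y)$. For the upper bound, adjoin an independent coin as $M$. For the lower bound, discard $M$ from the first model in Appendix C, whose total effect is $3\delta$.

## 7 Limitations and future directions

The results concern finite-valued covariates, a binary mediator and no unmeasured confounding. They bound estimation error and do not provide confidence intervals. The estimators involve exponentially large sums and searches.

Three gaps remain. For general mediation graphs the exponent is determined only within a factor of two. With unknown direct causes, the factor $\varepsilon^{-4}$ may not be optimal. Finally, Theorem 6.4 does not characterize graphs with a growing number of hubs, or graphs with both hubs and a confounded exposure.

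## Appendix A: Proof of Theorem 3.2

**The cut formula.** Make two copies $j^-,j^+$ of each covariate and add the edge $j^-\to j^+$. For each covariate edge $i\to j$, add $j^-\to i^-$ and $i^+\to j^+$. Directed paths from $U^-$ to $V^+$ correspond to treks. Vertex-disjoint paths correspond to the families in Definition 3.1, and vertex separators correspond to cuts. Menger's theorem gives (2).

**Upper bound.** Write $t=t(U,V)$ and fix a cut of total size $t$. Represent $p$ by equations $X_j=\psi_j(X_{\mathrm{pa}(j)},\xi_j)$ with independent $\xi_j$.

Let $D_U$ consist of the vertices that have a directed path to $U$ avoiding $C_U$, endpoints included. Define $D_V$ likewise. The cut property gives $D_U\cap D_V=\emptyset$.

Every member of $U$, and every parent of a member of $D_U$, lies in $D_U\cup C_U$. The same holds for $V$. Recursive substitution therefore gives fixed functions with

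$$X_U=\Psi(\xi_{D_U},X_{C_U}),\qquad X_V=\Psi'(\xi_{D_V},X_{C_V}).$$

Take a union bound over the values $c,c'$ of the two cut vectors. Since $\xi_{D_U}$ and $\xi_{D_V}$ are independent,

$$p(u,v)\le\sum_{c,c'}\Pr\{\Psi(\xi_{D_U},c)=u\}\Pr\{\Psi'(\xi_{D_V},c')=v\}=q^tf(u)g(v).$$

Here $f$ and $g$ are the probability mass functions obtained by averaging over $c$ and $c'$. With sums restricted to $p(u)>0$, the Cauchy–Schwarz inequality gives

$$\sqrt{\mathcal K_p(U,V)}\le q^{t/2}\sum_v\Big\{g(v)\sum_uf(u)p(v\mid u)\Big\}^{1/2}\le q^{t/2}.$$

**Attainment.** Suppose first that $q$ is prime. Take $t$ treks as in Definition 3.1. Their starting vertices are distinct. Give them independent uniform values, forming a vector $\xi\in\mathbb Z_q^t$.

Process the other covariates in topological order, making each a linear combination of its parents. We maintain the following property for each of the two families of sides: the values at the most recently assigned vertices of its $t$ paths form a basis of the linear forms in $\xi$. This holds initially.

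A vertex on neither family is set to zero. A vertex on only one family copies its predecessor on that path.

Suppose that a vertex lies on both families, with predecessor forms $x$ and $x'$. Let $\lambda$ and $\lambda'$ be the coordinate functionals dual to $x$ and $x'$ in the two current bases. Assigning the form $y$ preserves both bases exactly when $\lambda(y)\ne0$ and $\lambda'(y)\ne0$. If $\lambda'(x)\ne0$, take $y=x$. Otherwise, if $\lambda(x')\ne0$, take $y=x'$. In the remaining case, take $y=x+x'$.

At the end, the endpoints of each family determine $\xi$.

For composite $q$, choose the edge coefficients modulo each prime divisor and combine them by the Chinese remainder theorem. Both transfer determinants are then units in $\mathbb Z_q$, so again $X_U$ and $X_V$ each determine $\xi$.

Finally, group the values $v$ by the value $z$ of $\xi$ that they determine. By Minkowski's inequality, each group contributes at least $\Pr(\xi=z)^{1/2}=q^{-t/2}$ to $\sqrt{\mathcal K_p}$. There are $q^t$ groups, so $\mathcal K_p\ge q^t$. □

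## Appendix B: Proofs of Lemma 4.1, Theorem 6.1 and Corollary 6.3

**Proof of Lemma 4.1.** Suppose first that $\tilde p=p$. Since $R\perp X\mid X_U$, redrawing $X$ from $p(\cdot\mid X_U)$ preserves the law of $(R,X)$. Hence $\hat H_f(v)$ is unbiased.

Its $i$th summand is bounded in absolute value by $Bp(v\mid X_{iU})$. Its standard deviation is therefore at most

$$B\Big\{n^{-1}\sum_up(u)p(v\mid u)^2\Big\}^{1/2}.$$

Summing over $v$ gives the first term.

Replacing $p$ by $\tilde p$ changes $\hat H_f$ in expected $\ell_1$ norm by at most

$$B\sum_x\big|p(x_U)\tilde p(x\mid x_U)-p(x)\big|\le B\big(\|p_U-\tilde p_U\|_1+\|\tilde p-p\|_1\big)\le4B\,\mathrm{TV}(p,\tilde p).\qquad\square$$

**Proof of Theorem 6.1.** By (4), it suffices to bound the expected imbalances. The final average adds an error of order $N^{-1/2}$, which both bounds absorb. We apply Lemma 4.1 conditionally on $\tilde p$ and all earlier batches. Put $e_n=\sqrt{K/n}+4\rho$.

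(a) At each $v$ we have $H_Z\le BH_I$, so

$$|\hat H_Z-w\hat H_I|=(\hat H_Z-B\hat H_I)_+\le|\hat H_Z-H_Z|+B|\hat H_I-H_I|.$$

Consequently,

$$|H_Z-wH_I|\le2|\hat H_Z-H_Z|+2B|\hat H_I-H_I|.$$

Since $w$ depends only on $x_V$, summing gives $\mathbb E\,b(w)\le4Be_n$, with $n=\lfloor N/3\rfloor$.

(b) The batch size is $n=\lfloor N/(6T)\rfloor\ge(K+P)/\varepsilon^2$. Let $c_k$ be the population mean of $(Z-Iw^{(k)})g_k$.

For real numbers, $H\operatorname{sign}\hat H\ge|H|-2|\hat H-H|$. Thus the proposal made by the true pair has population mean at least

$$b(w^{(k)})-2\sum_v|\hat H_f(v)-H_f(v)|.$$

By Hoeffding's maximal inequality, the selection in Step 2 loses at most $2B\{2\log(2\cdot4^P)/n\}^{1/2}$ in expectation. Therefore

$$\mathbb E\,b(w^{(k)})\le\mathbb E\,c_k+2Be_n+2B\sqrt{2\log(2\cdot4^P)/n}.\tag{6}$$

Let $\Phi_k$ be the population mean of $I(w^{(k)}-w^*)^2$, and put $\eta=B/\sqrt T$. Truncation cannot increase the distance to $w^*$. Also, $c_k$ is the population mean of $I(w^*-w^{(k)})g_k$. Hence

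$$\Phi_{k+1}\le\Phi_k-2\eta c_k+\eta^2.$$

Since $0\le\Phi_k\le B^2$, summation gives $T^{-1}\sum_kc_k\le B/\sqrt T$. The imbalance is convex in $w$. Averaging (6) shows that the returned weight has expected imbalance $\lesssim\varepsilon+\rho$. □

**Proof of Corollary 6.3.** The lower bound is Theorem 6.2(a). For the upper bounds, we spend half the sample on a standard estimate $\tilde p$.

Given a graph and $n$ records, estimate each conditional probability by (cell count $+1$)/(parent count $+q$). We use the inequality

$$\mathbb E[1/(J+1)]\le1/\{(n+1)r\}\qquad\text{for }J\sim\mathrm{Bin}(n,r).$$

Consider a parent configuration observed $J$ times. Applying this inequality to the cell counts bounds the expected chi-square divergence, and hence the Kullback–Leibler divergence, by $(q-1)/(J+1)$. Multiplying by the probability of the configuration and applying the inequality again gives at most $(q-1)/(n+1)$.

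There are at most $Pq^d$ configurations. The chain rule and Pinsker's inequality give

$$\mathbb E\,\mathrm{TV}(p,\tilde p)\le\sqrt{Pq^{d+1}/n}.\tag{7}$$

Theorem 6.1(a) now proves the first upper bound.

If the graph is unknown, form this estimate for each of the $L\le(P+1)^{dP}$ covariate graphs of in-degree at most $d$. Call the results $p_1,\dots,p_L$. On $n$ further records, the minimum distance rule [Devroye and Lugosi, 2001, Theorem 6.3] selects $\tilde p$ with

$$\mathrm{TV}(p,\tilde p)\le3\min_l\mathrm{TV}(p,p_l)+2\Delta.$$

Here $\Delta$ is the largest error of the empirical measure over the sets $\{p_l>p_{l'}\}$. Hoeffding's inequality gives $\mathbb E\Delta\le\{\log(2L^2)/(2n)\}^{1/2}$. Thus

$$\rho^2\lesssim P\{q^{d+1}+d\log(P+1)\}/n,$$

and Theorem 6.1(b) applies. The final assertion follows from $t\le\bar t\le2t$. □

## Appendix C: Proof of Theorem 6.2

We use the following observation. Suppose that the prior means of an effect differ by $\Delta$ under two priors, and that the two marginal laws of the sample are within total variation $\tau$. Then

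$$\text{the worst-case mean absolute error is at least }\Delta/2-\tau.\tag{8}$$

Indeed, we may truncate the estimator to $[-1,1]$. Its two means then differ by at most $2\tau$, so its two Bayes risks sum to at least $\Delta-2\tau$.

**Part (a).** Choose a pair of responses attaining $t(G)$. Theorem 3.2 gives a law $p$ under which both parent sets determine a uniform key $\xi$ with $D=q^{t(G)}$ values.

Assign a number $\lambda_\xi\in[1/3,2/3]$ to each key, and use the appropriate row below with $\lambda=\lambda_\xi$. The outcome is binary, and $\mu_{am}=0$ unless $a=m=1$. The last two columns give the effects conditional on the key.

| Pair | $\Pr(A=1)$ | $\nu_{01}$ | $\nu_{11}$ | $\mu_{11}$ | Direct | Indirect |
|---|---|---|---|---|---|---|
| $A,Y$ | $\lambda$ | $\frac14$ | $\frac34$ | $\frac1{3\lambda}$ | $\frac1{12\lambda}$ | $\frac1{6\lambda}$ |
| $A,M$ | $\lambda$ | $\frac1{4(1-\lambda)}$ | $\frac1{4\lambda}$ | $1$ | $\frac1{4(1-\lambda)}$ | $\frac1{4\lambda}-\frac1{4(1-\lambda)}$ |
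| $M,Y$ | $\frac12$ | $\frac12$ | $\lambda$ | $\frac1{3\lambda}$ | $\frac1{6\lambda}$ | $\frac13-\frac1{6\lambda}$ |

Only the two chosen responses use the key, and positivity holds, so these laws belong to $\mathcal P(G)$. In each row, all cell probabilities of $(A,M,Y)$ are affine in $\lambda$.

Fix an odd $k$ with $1-1/k\ge\gamma$. For $0\le i\le k$, place mass $2^{1-k}\binom ki$ at $1/3+i/(3k)$. The even indices define a probability law $\Lambda_0$, and the odd indices define $\Lambda_1$.

The difference of their integrals is a nonzero multiple of a $k$th finite difference. It vanishes on polynomials of degree below $k$. It does not vanish on any of the six effect functions, because each has a $k$th derivative of constant nonzero sign. Let $\Delta\in(0,2]$ be the smallest of these six absolute differences.

Under prior $j$, draw the $\lambda_\xi$ independently from $\Lambda_j$. The prior means of either effect differ by at least $\Delta$.

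Given the covariates, the likelihood factor for a key observed fewer than $k$ times is a polynomial of degree below $k$ in $\lambda_\xi$. The two sample laws therefore agree on the event that no key occurs $k$ or more times. Hence $\tau\le N^k/D^{k-1}$.

Put $c_\gamma=\Delta/4$. If $N\le c_\gamma D^\gamma$, then $\tau\le c_\gamma$, and (8) gives error at least $c_\gamma$.

**Part (b).** Let $\ell=\lfloor P/2\rfloor$. Take independent fair bits $X_1,\dots,X_\ell$ and their partial sums $T_j=T_{j-1}\oplus X_j$. Any remaining covariate is constant.

Under the first prior, choose a uniform subset $S\subseteq\{1,\dots,\ell\}$ and an independent fair bit $s_0$. Put

$$S_Y=S,\qquad S_M=(\{1,\dots,\ell\}\setminus S)\cup\{T_\ell\}.$$

Every trek has $T_\ell$ on its mediator side, so $t(G)\le1$. Both parent sets determine $Q=s_0\oplus\bigoplus_{j\in S}X_j$. Use (3) with $\lambda=(1+Q)/3$. Under the second prior, use (3) with $\lambda\equiv1/2$. The prior means of either effect differ by $1/24$.

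The $N$ observed vectors $(X_1,\dots,X_\ell)$ are linearly independent over $\mathbb Z_2$, except with probability at most $2^{N-\ell}\le1/128$. When they are independent, the $N$ values of $Q$ are conditionally independent fair bits under the first prior. The cell probabilities in (3) are affine in $\lambda$, so the two sample laws then agree. Now (8) gives error at least $1/96$. □

## Appendix D: Proof of Theorem 6.4

Write $\beta=\beta(G)$. Covariates that are not ancestors of $M$ or $Y$ can be ignored in (a) and set to zero in (b), so we assume that there are none.

### Part (a)

*Step 1: a factorization.* Among the hubs and $M,Y$, join two vertices when their path count exceeds $\beta$. Let $\mathcal A$ be the component of $M$, and let $\mathcal B$ contain the rest of these vertices. By the definition of $\beta$, we have $Y\in\mathcal B$.

Let $C$ consist of all hubs, together with the vertices of a minimum cut for each pair in $\mathcal A\times\mathcal B$. Then $|C|\le h+(h+2)^2\beta$. Put $D=q^{|C|}$.

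Let $U$ consist of the covariates with a directed path to $\mathcal A$ whose vertices before the last are all covariates outside $C$. The path must have positive length. Define $V$ likewise for $\mathcal B$. The cuts ensure that $U\cap V=\emptyset$.

All covariate parents of $U\cup\mathcal A$ lie in $U\cup C$, and all those of $V\cup\mathcal B$ lie in $V\cup C$. Hence the law of $(X_C,X_U,X_V)$ is

$$p(c,u,v)=F_c(u)\,F'_c(v)\,\phi_c(u,v).$$

Here $F_c$ is the product of the conditional probabilities for $U$ and the hubs in $\mathcal A$, and $F'_c$ is the analogous product for $V$ and $\mathcal B$. The function $\phi_c$ is the product of the remaining conditional probabilities, summed over the covariates outside $C\cup U\cup V$.

Bounding the factors for vertices in $C$ by one, and summing in reverse topological order, gives

$$\sum_uF_c(u)\le1,\qquad\sum_vF'_c(v)\le1,\qquad0\le\phi_c\le1.$$

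No hub mechanism enters $\phi$. Assume for now that $\phi$ is known.

Let $W=(X_C,X_V)$ and $e_{am}(W)=\Pr(M=m\mid A=a,W)$. The exposure is randomized and $W$ includes $X_{S_Y}$. Conditioning on $W$ in (1) gives

$$\theta_{aa'}=\mathbb E\big[Y\,e_{a'M}(W)/e_{aM}(W)\,\big|\,A=a\big].\tag{9}$$

Moreover $e_{a1}=J_{\nu_{a1}}/J_1$, where

$$J_f(c,v)=\sum_uF_c(u)f(c,u)\phi_c(u,v).$$

*Step 2: a finite approximating class.* We use Maurey's sampling argument [Pisier, 1981]. Put $\alpha_c(u)=\sum_vF'_c(v)\phi_c(u,v)$, so that $p(c,u)=F_c(u)\alpha_c(u)$.

Take $\ell$ records $(c_i,u_i)$. For $0\le f\le1$, define

$$b_i^f=\frac{f(c_i,u_i)\,\mathbf 1\{\alpha_{c_i}(u_i)\ge1/\ell\}}{\alpha_{c_i}(u_i)},\qquad
\hat J_f(c,v)=\frac1\ell\sum_{i:\,c_i=c}\bar b_i^f\,\phi_c(u_i,v),$$

where $\bar b_i^f\in[0,\ell]$ is $b_i^f$ rounded down to a multiple of $1/\ell$.

Fix $c$, and measure errors in $\ell_1$ with weights $F'_c(v)$. Rounding contributes at most $1/\ell$. The bias from the indicator is at most

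$$\sum_uF_c(u)\alpha_c(u)\mathbf 1\{\alpha_c(u)<1/\ell\}\le1/\ell.$$

By the Cauchy–Schwarz inequality and $\phi^2\le\phi$, sampling contributes at most

$$\sum_vF'_c(v)\Big\{\frac1\ell\sum_{u:\,\alpha_c(u)>0}\frac{F_c(u)\phi_c(u,v)^2}{\alpha_c(u)}\Big\}^{1/2}\le\ell^{-1/2}.$$

The expected total is thus at most $3/\sqrt\ell$.

With the convention $0/0=0$, the inequality $0\le\hat J_f\le\hat J_1$ gives

$$J_1\,\big|\hat J_f/\hat J_1-J_f/J_1\big|\le|\hat J_f-J_f|+|\hat J_1-J_1|.$$

Since $p(c,v)=F'_c(v)J_1(c,v)$, the ratio $\hat J_{\nu_{a1}}/\hat J_1$ has expected $L_1(p)$ distance at most $6D/\sqrt\ell$ from $e_{a1}$.

The coefficients are unknown, but they lie on a known grid. This ratio therefore belongs to a known class of at most $(\ell^2+1)^{2\ell}$ functions with values in $[0,1]$.

*Step 3: estimation.* On $n$ fresh records, minimize the average of $\mathbf 1\{A=a\}\{M-e(W)\}^2$ over this class. Truncate the minimizer to $[\kappa,1-\kappa]$. Hoeffding's maximal inequality gives

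$$\mathbb E(\hat e_{a1}-e_{a1})^2\lesssim D/\sqrt\ell+\sqrt{\ell\log(\ell+1)/n}.$$

Take $\ell=\lceil D^2/\varepsilon^4\rceil$ and $n=\lceil\ell^2/\varepsilon^4\rceil$. Estimate (9) on another $n$ records, and truncate the result to $[0,1]$. The error is $\lesssim\varepsilon$, and $n_0=\ell+2n$ records have been used.

*Step 4: unknown $\phi$.* Estimate the non-hub mechanisms from $n_1$ further records, as in Appendix B. Replacing the true mechanisms by these estimates defines another law in $\mathcal P(G)$, whose $\phi$ is known. By the proof of (7), its expected distance from the true law is at most $(Pq^{d+1}/n_1)^{1/2}$.

Run Steps 2 and 3 with this $\phi$. The two $n_0$-sample laws differ by at most $n_0$ times that distance, and the two values of $\theta_{aa'}$ differ by at most that distance. Taking $n_1=\lceil Pq^{d+1}(n_0/\varepsilon)^2\rceil$ keeps the error $\lesssim\varepsilon$. Rescaling $\varepsilon$ proves (a).

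### Part (b)

Take a sequence $j_0,\dots,j_r$ attaining $\beta$, so that $r\le h+1$. Since $q\ge2^{h+2}$, each covariate can store $r+1$ bits.

In bit position $i\le r$, use the binary construction of Theorem 3.2. It delivers a uniform $\beta$-bit key $\xi_i$ to the parents of both $j_{i-1}$ and $j_i$. The positions use independent randomness. Under both priors, draw independent uniformly random functions $s_i:\{0,1\}^\beta\to\{0,1\}$, and put $z_i=s_i(\xi_i)$.

For the last bit position, let each covariate choose one of its children. The last bit of a covariate is the sum modulo two of the last bits of the parents that chose it. At the hub $j_i$, for $1\le i<r$, we also add $z_i\oplus z_{i+1}$. This defines a law that factorizes according to $G$.

Let $b_M$ and $b_Y$ be the corresponding sums arriving at $M$ and $Y$. Each added bit reaches exactly one of these responses, so $b_M\oplus b_Y=z_1\oplus z_r$. Therefore

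$$Q=z_1\oplus b_M=z_r\oplus b_Y$$

is determined by each of the two parent sets.

Use (3) with $\lambda=(1+Q)/3$ under the first prior, and with $\lambda\equiv1/2$ under the second.

Suppose that no key repeats within its bit position. Then all the $z_i$, across positions and records, are conditionally independent fair bits. The covariates depend on them only through the differences $z_i\oplus z_{i+1}$, which are jointly independent of $z_1$. Hence the values of $Q$ are independent fair bits given all the covariates, and the two sample laws agree on this event.

Applied to a single record, the same argument shows that the prior means of either effect differ by $1/24$. The probability of a repeated key is at most $(h+1)N^2/2^{\beta+1}$. This is below $1/96$ when $N\le2^{\beta/2}/(7\sqrt{h+1})$, and (8) then gives error at least $1/96$. □
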